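\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\Ecost}{\mathit{Ecost}}
\newcommand{\ED}{\mathit{ED}}

\begin{document}

\title{An optimal 2-approximation for the assigned $k$-center problem\\ for uncertain data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data often have to be clustered before their exact positions are known. In the unrestricted assigned $k$-center problem, $n$ independent uncertain points $P_1,\dots,P_n$ in a metric space are described by finite probability distributions. One chooses $k$ centers and an assignment $A$ of the points to them, and pays
$$\Ecost_A(c_1,\dots,c_k)=\E\max_{i=1,\dots,n} d(\hat P_i,A(P_i)),$$
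where $\hat P_i$ is the random location of $P_i$.

We give a deterministic polynomial-time $2$-approximation algorithm for this problem in every metric space, with $k$ part of the input and with no extra centers. No smaller factor is possible unless $\mathrm{P}=\mathrm{NP}$, even for certain points. Alipour and Jafari obtained the factors $5+2\epsilon$ in a metric space and $3+\epsilon$ in a Euclidean space, assuming a $(1+\epsilon)$-approximation for certain points. The best previous polynomial-time factors that we know of are $6$ in a general metric space, $5$ in a finite one, and $4$ in a Euclidean space. Our algorithm takes its candidate centers from a realization of the points, and selects among them by a rounding method from clustering with outliers.
\end{abstract}

\noindent\textbf{Keywords.} $k$-center, uncertain data, assigned clustering, tight approximation factor.

\section{Introduction}

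Suppose that every user of a mobile network must be registered with one of $k$ stations, and that only a probability distribution is known for the position of each user. The quality of the plan is determined by the user who turns out to be farthest from his or her station. When the positions are known, this is the $k$-center problem, for which the best factor achievable in polynomial time is $2$ unless $\mathrm{P}=\mathrm{NP}$. This paper shows that the same factor is achievable when the positions are uncertain.

We first define the problem and review what is known. Section~\ref{sec:results} states the results and Section~\ref{sec:proofs} proves them.

\subsection*{Problem Statement}

We use the model of Alipour and Jafari \cite{AJ}. Let $(X,d)$ be a metric space and write $[n]=\{1,\dots,n\}$. For $i\in[n]$, the uncertain point $P_i$ has \emph{locations} $P_{i1},\dots,P_{iz_i}\in X$, with positive probabilities $p_{i1},\dots,p_{iz_i}$ that sum to $1$. Its random location is denoted by $\hat P_i$, and $\hat P_1,\dots,\hat P_n$ are independent. A \emph{realization} is a tuple $q=(q_1,\dots,q_n)$ in which $q_i$ is a location of $P_i$. We put
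$$z=\max_i z_i,\qquad N=\sum_i z_i,\qquad p_{\min}=\min_{i,j}p_{ij}.$$

For centers $c_1,\dots,c_k\in X$, not necessarily distinct, and an assignment $A:\{P_1,\dots,P_n\}\to\{c_1,\dots,c_k\}$, the expected cost is
$$\Ecost_A(c_1,\dots,c_k)=\E\max_{i\in[n]}d(\hat P_i,A(P_i)).$$
We consider two versions of the problem.

\begin{itemize}
\item \textbf{Unrestricted assigned version.} The expected cost is minimized over both the centers and the assignment.
\item \textbf{Restricted assigned version.} Only the centers are chosen, and a fixed rule determines the assignment. We use the expected distance rule of \cite{WZ}: $\ED(P_i)$ is a center $c$ that minimizes $\E\, d(\hat P_i,c)$, with ties broken arbitrarily.
\end{itemize}
In a third, \emph{unassigned}, version each point goes to its nearest center after its location is revealed. We do not treat that version.

The input consists of $k\le n$, the probabilities, and the distances between the $N$ locations, all given as rational numbers in binary. Euclidean distances can be irrational, and Theorem~\ref{thm:euclid} deals with this. The space $X$ is not part of the input and may be infinite.

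\subsection*{Related works}

For certain points, Gonzalez \cite{Gon} and Hochbaum and Shmoys \cite{HS} gave $2$-approximation algorithms, and Hsu and Nemhauser \cite{HN} proved that any smaller factor is NP-hard to achieve. The factor $2$ is also known when a prescribed number of outliers may be discarded. This is due to Chakrabarty, Goyal and Krishnaswamy \cite{CGK} and to Harris, Pensyl, Srinivasan and Trinh \cite{HPST}. Chakrabarty and Negahbani \cite{CN} combined this rounding with the ellipsoid method, and Chakrabarty, Negahbani and Sarkar \cite{CNS} used that combination to compete with centers placed anywhere in an infinite metric space.

For uncertain points, Cormode and McGregor \cite{CM} gave algorithms that open more than $k$ centers. Guha and Munagala \cite{GM} obtained the first constant factors with $k$ centers, among them $15(1+2\epsilon)$ for the unrestricted assigned version in a finite metric space.

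Alipour and Jafari \cite{AJ} represent every uncertain point by its expected point or by its own $1$-center. From a $(1+\epsilon)$-approximate clustering of the representatives they get the factor $3+\epsilon$ in a Euclidean space and $5+2\epsilon$ in a metric space. With Gonzalez's algorithm these become $4$ and $7$. (We quote the arXiv version of 2017. The conference version states the factor $10$ for a general metric space.)

Alipour \cite{Al} then obtained the factor $6$ in a general metric space in time $O(nzk^2+nz^2)$. The factor drops to $5$ when the $1$-center of each single uncertain point can be computed exactly, as in a finite metric space. The same paper gives the factor $4$ in time $O\big(\binom{nz}{k}n^3z^3\big)$. It also shows that a $2$-approximate solution with centers among the locations always \emph{exists}, and remarks that this does not give an efficient algorithm, since there are $k^n$ assignments to examine even for fixed centers. This is the closest earlier result to ours.

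For the unassigned version in a Euclidean space with constant $k$, approximation schemes were given by Huang and Li \cite{HL} in constant dimension, and by Gelten, Monemizadeh, M\"uller and Munteanu \cite{GMMM} in any dimension.

\section{Main results}\label{sec:results}

All algorithms in this section are deterministic, and they choose their centers among the input locations.

\subsection*{Unrestricted assigned $k$-center problem in a metric space}

\begin{theorem}\label{thm:main}
There is a polynomial-time algorithm that, given $k$ and uncertain points $P_1,\dots,P_n$ in a metric space $X$, returns centers $c_1,\dots,c_k$ and an assignment $A$ such that
$$\Ecost_A(c_1,\dots,c_k)\le 2\,\Ecost_{A^*}(c_1^*,\dots,c_k^*)$$
for all $c_1^*,\dots,c_k^*\in X$ and every assignment $A^*$ to these centers.
\end{theorem}

\begin{remark}\label{rem:hard}
The factor is optimal unless $\mathrm{P}=\mathrm{NP}$, by the known reduction for certain points \cite{HN}. Let $X$ be the vertex set of a graph, with distance $1$ between adjacent vertices and $2$ between other distinct vertices, and put a certain point at every vertex. The optimum is at most $1$ if the graph has a dominating set of size $k$, and it is $2$ otherwise.
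\end{remark}

The idea of the proof is as follows. Let $M$ be the random maximum distance in an optimal solution, and let $T$ be its lower quartile. With probability at least $1/4$, a random realization $q$ has every $q_j$ within distance $T$ of the optimal center of $P_j$. Replacing each optimal center by \emph{any} $q_j$ from its own cluster then increases all distances by at most $T$. We do not know the clusters. However, for any cost that is a sum over the points, we can do as well as the worst such replacement (Lemma~\ref{lem:select}). Applied to a truncated sum of distances, this gives expected cost at most $2\,\E M+2\,\E(T-M)^+$, where $x^+=\max\{x,0\}$. To remove the last term we require $q$ to be closer to the optimal centers in some of the clusters, and we add to the sum a reward for the probability that all distances are small.

Several ingredients come from earlier work. Truncated sums were used to bound this expected maximum in \cite{GM}, and sampled realizations supply initial centers in \cite{GMMM}. Lemma~\ref{lem:graph} is the outlier rounding of \cite{CGK,HPST,CN,CNS}, restated for a weighted graph. The sampling is made deterministic with the hitting sets of \cite{LLSZ}.

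\subsection*{Unrestricted assigned $k$-center problem in a Euclidean space}

In a Euclidean space the only additional loss comes from rounding square roots.

\begin{theorem}\label{thm:euclid}
Let the locations be points with rational coordinates in a Euclidean space of any dimension, and let $0<\epsilon<1$. A $(2+\epsilon)$-approximate solution of the unrestricted assigned version can be computed in time polynomial in the input size and $\log(1/\epsilon)$.
\end{theorem}

Unlike the factor $3+\epsilon$ of \cite{AJ}, this needs no approximation scheme for certain points, so $k$ may be arbitrary.

\subsection*{Restricted assigned $k$-center problem}

\begin{theorem}\label{thm:ed}
In every metric space, the centers returned in Theorem~\ref{thm:main} satisfy
$$\Ecost_{\ED}(c_1,\dots,c_k)\le 4\,\Ecost_{A^*}(c_1^*,\dots,c_k^*)$$
for all $c_1^*,\dots,c_k^*\in X$ and every assignment $A^*$. In particular, they are a $4$-approximate solution of the restricted version with the expected distance rule.
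\end{theorem}

In \cite{Al} this factor was reached in polynomial time in a Euclidean space, and in time exponential in $k$ in a general metric space. Table~\ref{tab} compares the bounds.

\begin{table}[h]
\caption{Polynomial-time approximation factors when $k$ is part of the input.}\label{tab}
\begin{center}
\begin{tabular}{llcc}
\toprule
Metric & Assignment & Previous factor & This paper\\
\midrule
any metric & unrestricted & $6$ \cite{Al} & $2$ (optimal)\\
finite metric & unrestricted & $5$ \cite{Al} & $2$ (optimal)\\
Euclidean & unrestricted & $4$ \cite{AJ} & $2+\epsilon$\\
any metric & expected distance & $6$ \cite{Al} & $4$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Proofs}\label{sec:proofs}

We use two published results.

\begin{itemize}
\item \textbf{Hitting sets} (Linial, Luby, Saks and Zuckerman \cite{LLSZ}). Given positive integers $\sigma,n$ and $\eta\in(0,1)$, one can construct, deterministically and in time polynomial in $\sigma n/\eta$, a subset of $[\sigma]^n$ that meets every product set $R_1\times\dots\times R_n\subseteq[\sigma]^n$ of size at least $\eta\sigma^n$.
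\item \textbf{The ellipsoid method} (Gr\"otschel, Lov\'asz and Schrijver \cite[Section 6.4]{GLS}). Let a polyhedron in $\mathbf{R}^\nu$ be defined by rational inequalities of encoding length at most $\varphi$ each. Given $\nu$, $\varphi$ and a separation oracle, one can find a point of the polyhedron or decide that it is empty, with a number of steps and oracle calls polynomial in $\nu$ and $\varphi$. Here the oracle, given a rational point, either confirms that it lies in the polyhedron or returns a defining inequality that it violates.
\end{itemize}

We begin with three lemmas that do not involve the metric. The first replaces sampling by a short list of realizations.

\begin{lemma}\label{lem:list}
Given a rational $\eta\in(0,1)$, one can construct, in time polynomial in the input size and $1/\eta$, a list of realizations with the following property. If $Q_i$ is a set of locations of $P_i$ for each $i$, and $\prod_i\Pr[\hat P_i\in Q_i]\ge\eta$, then the list contains an element of $Q_1\times\dots\times Q_n$.
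\end{lemma}

\begin{proof}
Let $\sigma=\lceil 2N/\eta\rceil$. For each $i$ choose a map $\phi_i$ from $[\sigma]$ to the locations of $P_i$ that sends at least $\lfloor\sigma p_{ij}\rfloor$ elements to $P_{ij}$. The set $R_i=\phi_i^{-1}(Q_i)$ satisfies $|R_i|/\sigma\ge\Pr[\hat P_i\in Q_i]-z_i/\sigma$. In a product of numbers from $[0,1]$, lowering one factor by at most $e$ lowers the product by at most $e$. Hence
$$\prod_i\frac{|R_i|}{\sigma}\ge\eta-\frac N\sigma\ge\frac\eta2 .$$
Take the hitting set with parameters $\sigma,n,\eta/2$ and apply $(\phi_1,\dots,\phi_n)$ to its elements.
\end{proof}

A set $Z$ of vertices \emph{dominates} a vertex if that vertex is in $Z$ or is adjacent to a member of $Z$. The argument for the next lemma is that of \cite{CGK,HPST,CN,CNS}. We include it because we need it for an arbitrary weighted graph.

\begin{lemma}\label{lem:graph}
Let $G$ be a graph with positive rational vertex weights $\omega_v$, and let $b\ge0$ be an integer. Let $B^*$ be the least possible weight of the vertices outside a union of at most $b$ cliques. In polynomial time one can find a set $Z$ of at most $b$ vertices such that the vertices not dominated by $Z$ have total weight at most $B^*$.
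\end{lemma}

\begin{proof}
If $G$ has no vertices, take $Z=\emptyset$. Otherwise scale the weights to integers. For an integer $B\ge 0$, let $K_B$ be the polytope of vectors $x$, indexed by the vertices, such that
\begin{gather}
0\le x_v\le1\ \text{ for all } v,\qquad \sum_v\omega_v(1-x_v)\le B,\label{eq:easy}\\
\sum_{v\in I}x_v\le b\quad\text{for every independent set } I.\label{eq:indep}
\end{gather}
A clique and an independent set share at most one vertex. So for $B\ge B^*$, the indicator vector of an optimal union of cliques lies in $K_B$.

Consider the following routine on a rational vector $x$. If an inequality in \eqref{eq:easy} fails, return it. Otherwise, while vertices remain, pick a remaining vertex $u$ with the largest $x_u$, and delete $u$ and its remaining neighbors. Let $W_u$ be the total weight deleted in this step. The picked vertices form an independent set $I$. If \eqref{eq:indep} fails for this $I$, return that inequality.

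If it holds, let $Z$ consist of the $\min\{b,|I|\}$ vertices of $I$ with the largest $W_u$. Since $0\le x_u\le1$ and $\sum_{u\in I}x_u\le b$, we have $\sum_{u\in I}x_uW_u\le\sum_{u\in Z}W_u$. A vertex $v$ deleted in the step of $u$ has $x_v\le x_u$. So the weight not dominated by $Z$ is at most
$$\sum_{u\in I\setminus Z}W_u\le\sum_{u\in I}(1-x_u)W_u\le\sum_v\omega_v(1-x_v)\le B .$$
In this case the routine returns $Z$, and we say that it \emph{succeeds}.

Run the ellipsoid method on $K_B$ with this routine as the oracle, and stop at the first success. Until then every answer is a violated defining inequality, so the run agrees with a run on a correct separation oracle and takes polynomial time. If the method ends with a point of $K_B$, apply the routine to that point, where it must succeed. Thus the run can fail only if $K_B$ is empty, and then $B<B^*$.

The run succeeds for $B=\sum_v\omega_v$. Counting $B=-1$ as a failure, bisection finds an integer $B$ for which the run succeeds and the run for $B-1$ fails. Then $B-1<B^*$, so $B\le B^*$.
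\end{proof}

In the next lemma, $w_{ij}$ is the cost of serving point $i$ from candidate $j$, and $\pi_i$ is the cost of serving it from a center that is already open. Neither symmetry nor a triangle inequality is assumed.

\begin{lemma}\label{lem:select}
Given rational numbers $w_{ij}$ and $\pi_i$ for $i,j\in[n]$, and an integer $b\ge0$, one can find in polynomial time a set $J\subseteq[n]$ with $|J|\le b$ that has the following property. For any family of at most $b$ disjoint subsets of $[n]$, put $u_i=\max_{j\in V}w_{ij}$ if $i$ lies in the member $V$ of the family, and $u_i=\pi_i$ if $i$ lies in no member. Then
$$\sum_{i}\min\big(\{\pi_i\}\cup\{w_{ij}:j\in J\}\big)\le\sum_i u_i .$$
\end{lemma}

\begin{proof}
For each $i$, list the elements of the set $\{\pi_i\}\cup\{w_{ij}: j\in[n],\ w_{ii}\le w_{ij}<\pi_i\}$ as
$$t_{i,0}<t_{i,1}<\dots<t_{i,L_i}=\pi_i .$$
Build a graph with a vertex $(i,l)$ of weight $t_{i,l+1}-t_{i,l}$ for each $i$ and $0\le l<L_i$. Every vertex $(i,l)$ satisfies $w_{ii}\le t_{i,l}$. Two distinct vertices $(i,l)$ and $(j,l')$ are adjacent when
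$$w_{ij}\le t_{i,l}\quad\text{and}\quad w_{ji}\le t_{j,l'} .$$
Apply Lemma~\ref{lem:graph}, and let $J$ be the set of first coordinates of the vertices in $Z$.

Fix a family as in the statement. For each member $V$, the vertices $(i,l)$ with $i\in V$ and $t_{i,l}\ge u_i$ form a clique. For every $i$, the vertices $(i,l)$ outside these cliques are exactly those with $t_{i,l}<\min\{u_i,\pi_i\}$. The number $\min\{u_i,\pi_i\}$ occurs in the list for $i$, because $u_i$ is either $\pi_i$ or an entry $w_{ij}\ge w_{ii}$. So the weights of these vertices add up to $\min\{u_i,\pi_i\}-t_{i,0}$, and
$$B^*\le\sum_i(u_i-t_{i,0}).$$

Now let $l_i$ be the least $l$ such that $Z$ dominates $(i,l)$, or $l_i=L_i$ if there is no such $l$. In the first case some $j\in J$ has $w_{ij}\le t_{i,l_i}$, and in the second case $\pi_i=t_{i,l_i}$. So the $i$-th minimum in the statement is at most $t_{i,l_i}$. The vertices $(i,l)$ with $l<l_i$ are not dominated, and their weights add up to $t_{i,l_i}-t_{i,0}$. Therefore $\sum_i(t_{i,l_i}-t_{i,0})\le B^*$, which gives $\sum_it_{i,l_i}\le\sum_iu_i$.
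\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

Two further lemmas are needed. The first describes what the algorithm achieves from one fixed realization $q$ and one fixed location $g$. For a partition of $[n]$ into nonempty sets $V_1,\dots,V_{k'}$ with $k'\le k$, define
\begin{equation}\label{eq:Y}
Y_i=\begin{cases}
d(\hat P_i,g)&\text{if } i\in V_1,\\
\max_{j\in V_a}d(\hat P_i,q_j)&\text{if } i\in V_a,\ a\ge2 .
\end{cases}
\end{equation}
Since $q$ and $g$ are fixed, $Y_i$ depends only on $\hat P_i$. So $Y_1,\dots,Y_n$ are independent.

\begin{lemma}\label{lem:fixed}
Given $q$ and $g$, one can compute in polynomial time $k$ centers among the locations, an assignment, and a number $\Phi$ that is at least the expected cost of this solution, such that the following holds. For every partition as above and all real $s_0\le S_0$ with $\rho=\Pr[\max_iY_i\le s_0]>0$,
\begin{equation}\label{eq:fixed}
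\Phi\le S_0+\sum_i\E(Y_i-S_0)^+-\frac{\rho}{2}\,(S_0-s_0).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the set of distances between locations, including $0$. It has at most $N^2$ elements and contains all values of all $Y_i$. Let $\beta=1-\frac1{2n}$. For $0<p\le1$, let $\lambda(p)$ be the least integer $e\ge0$ with $\beta^e\le p$. The function $\lambda$ is nonincreasing, and
$$\beta p\le\beta^{\lambda(p)}\le p,\qquad \lambda(p)\le1+2n\ln(1/p).$$
The algorithm tries all triples $(s,S,H)$ with $s,S\in\mathcal D$, $s\le S$ and $H\in\{0,1,\dots,n\lambda(p_{\min})\}$. There are polynomially many triples, and all numbers computed below are rationals of polynomial length.

\smallskip\noindent\emph{An additive upper bound on the cost.}
Fix a triple. For a location $c$, let $\alpha_i(c)=\Pr[d(\hat P_i,c)\le s]$. Put $h_i(c)=\lambda(\alpha_i(c))$ if $\alpha_i(c)>0$, and $h_i(c)=H+2n$ otherwise. Let $A$ be any assignment to locations, and write $A_i=A(P_i)$ and $h=\sum_ih_i(A_i)$. We claim that
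\begin{equation}\label{eq:tangent}
\prod_i\alpha_i(A_i)\ge\beta^H\Big(1-\frac{h-H}{2n}\Big).
\end{equation}
If some factor on the left is zero, then $h\ge H+2n$ and the right side is at most zero. Otherwise the left side is at least $\beta^h=\beta^H\beta^{h-H}$. Now \eqref{eq:tangent} follows from Bernoulli's inequality $\beta^e\ge1-\frac e{2n}$, which holds for every integer $e$, positive or not.

The random variable $y=\max_id(\hat P_i,A_i)$ satisfies
$$y=S+(y-S)^+-(S-y)^+\le S+\sum_i\big(d(\hat P_i,A_i)-S\big)^+-(S-s)\,\mathbf 1[y\le s].$$
By independence, $\Pr[y\le s]=\prod_i\alpha_i(A_i)$. Taking expectations and using \eqref{eq:tangent}, we see that the expected cost of $A$ is at most
\begin{equation}\label{eq:Phi}
S-(S-s)\beta^H\Big(1+\frac H{2n}\Big)+\sum_if_i(A_i),
\end{equation}
where
$$f_i(c)=\E\big(d(\hat P_i,c)-S\big)^++(S-s)\beta^H\,\frac{h_i(c)}{2n}.$$

\smallskip\noindent\emph{The algorithm.}
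For each triple, apply Lemma~\ref{lem:select} with $w_{ij}=f_i(q_j)$, $\pi_i=f_i(g)$ and $b=k-1$. Open $g$ and the points $q_j$ for $j\in J$, repeating $g$ if there are fewer than $k$ centers. Assign each $P_i$ to an open center that minimizes $f_i$. Over all triples, return the solution with the smallest value of \eqref{eq:Phi}, and let $\Phi$ be that value.

\smallskip\noindent\emph{The bound on $\Phi$.}
Fix a partition and $s_0,S_0$ as in the statement. Let $s$ be the largest element of $\mathcal D$ that is at most $s_0$; it exists because $\rho>0$. The numbers $\rho_i=\Pr[Y_i\le s]=\Pr[Y_i\le s_0]$ have product $\rho$. They are positive, so they are at least $p_{\min}$. Hence $H=\sum_i\lambda(\rho_i)$ is one of the values tried, and
$$\beta^H\ge\beta^n\rho\ge\rho/2 .$$

Take any $S\in\mathcal D$ with $S\ge s$, and consider the triple $(s,S,H)$. Suppose that $i\in V_1$ and $c=g$, or that $i,j\in V_a$ with $a\ge2$ and $c=q_j$. Then $d(\hat P_i,c)\le Y_i$ always holds. So $\alpha_i(c)\ge\rho_i>0$, and
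$$f_i(c)\le\E(Y_i-S)^++(S-s)\beta^H\,\frac{\lambda(\rho_i)}{2n}.$$
Use the guarantee of Lemma~\ref{lem:select} for the family $V_2,\dots,V_{k'}$ and substitute in \eqref{eq:Phi}. Since $\sum_i\lambda(\rho_i)=H$, we get
$$\Phi\le\psi(S):=S+\sum_i\E(Y_i-S)^+-(S-s)\beta^H .$$
As a function of a real variable $S\in[s,\infty)$, $\psi$ is continuous and piecewise linear. Its breakpoints and the endpoint $s$ lie in $\mathcal D$, and its last slope is $1-\beta^H\ge0$. So it attains its minimum at a point of $\mathcal D$, and $\Phi\le\psi(S_0)$. Finally $(S_0-s)\beta^H\ge(S_0-s_0)\rho/2$, which gives \eqref{eq:fixed}.
\end{proof}

The second lemma controls the two tails of a maximum of independent random variables.

\begin{lemma}\label{lem:tails}
Let $U_1,\dots,U_n$ be independent nonnegative random variables whose maximum $M$ takes at most $N$ values. Let $F(t)=\Pr[M\le t]$, and let $T$ be the least number with $F(T)\ge1/4$. Put
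$$\Delta^+=\E(M-T)^+,\qquad\Delta^-=\E(T-M)^+,$$
so that $\E M=T+\Delta^+-\Delta^-$. Then:
\begin{enumerate}
\item[(a)] $\sum_i\E(U_i-T)^+\le2\Delta^+$.
\item[(b)] There is an $r\le T$ with $F(r)>0$ and $(T-r)\min\{1,4NF(r)\}\ge2\Delta^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The inequality $-\ln x\le2(1-x)$ holds at $x=1/4$ and at $x=1$, so by convexity it holds on $[1/4,1]$. For $t\ge T$, independence gives
$$\sum_i\Pr[U_i>t]\le-\sum_i\ln\Pr[U_i\le t]=-\ln F(t)\le2\Pr[M>t].$$
Integrate over $t\ge T$.

(b) Call $t$ a \emph{value} if $\Pr[M=t]>0$; in particular $T$ is a value. Let $\Gamma$ be the maximum of $(T-t)\min\{1,4NF(t)\}$ over the values $t\le T$, and let $r$ attain it. We split the sum
$$\Delta^-=\sum_{\text{values } t<T}(T-t)\Pr[M=t]$$
into two parts. The values with $4NF(t)\ge1$ satisfy $T-t\le\Gamma$, and their total probability is at most $\Pr[M<T]\le1/4$. They contribute at most $\Gamma/4$. Each other value contributes at most $(T-t)F(t)\le\Gamma/(4N)$, and there are at most $N$ of them. Hence $\Delta^-\le\Gamma/2$.
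\end{proof}

We can now prove Theorem~\ref{thm:main}. Let $\delta=1/(32N)$. The algorithm has three steps.
\begin{enumerate}
\item Construct the list of Lemma~\ref{lem:list} with $\eta=\delta/4$.
\item For every realization $q$ in the list and every location $g$, run the algorithm of Lemma~\ref{lem:fixed}.
\item Return the solution with the smallest $\Phi$.
\end{enumerate}
It is deterministic and runs in polynomial time.

Fix centers $c_1^*,\dots,c_k^*\in X$ and an assignment $A^*$. Put $U_i=d(\hat P_i,A^*(P_i))$. The maximum $M$ of these variables takes at most $N$ values, and $\E M=\Ecost_{A^*}(c_1^*,\dots,c_k^*)$. Let $F$, $T$, $\Delta^+$, $\Delta^-$ and $r$ be as in Lemma~\ref{lem:tails}. It is enough to find one pair $(q,g)$ in Step~2 for which
\begin{equation}\label{eq:goal}
\Phi\le2T+2\Delta^+-2\Delta^-=2\,\E M .
\end{equation}

\smallskip\noindent\emph{Choice of $q$ and $g$.}
Let $c_1^*,\dots,c_{k'}^*$ be the distinct centers used by $A^*$, and let $V_a=\{i:A^*(P_i)=c_a^*\}$. Define
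$$F_a(t)=\Pr\Big[\max_{i\in V_a}U_i\le t\Big].$$
Then $F=F_1\cdots F_{k'}$. In particular, the product of any subset of $F_1(T),\dots,F_{k'}(T)$ is at least $1/4$. Number the clusters so that
$$0<F_1(r)\le F_2(r)\le\dots\le F_{k'}(r).$$
Let $m$ be the least index with $F_1(r)\cdots F_m(r)\le\delta$, or $m=k'$ if there is none. By the ordering and the choice of $m$,
\begin{equation}\label{eq:shift}
\prod_{a=2}^{m}F_a(r)\ge\prod_{a=1}^{m-1}F_a(r)>\delta ,
\end{equation}
where an empty product equals $1$.

For $i\in V_a$, let $Q_i$ consist of
\begin{itemize}
\item all locations of $P_i$, if $a=1$;
\item the locations of $P_i$ within distance $r$ of $c_a^*$, if $2\le a\le m$;
\item the locations of $P_i$ within distance $T$ of $c_a^*$, if $a>m$.
\end{itemize}
By \eqref{eq:shift},
$$\prod_i\Pr[\hat P_i\in Q_i]=\prod_{a=2}^mF_a(r)\prod_{a>m}F_a(T)\ge\frac\delta4 .$$
So the list contains a realization $q\in Q_1\times\dots\times Q_n$. Since $F_1(r)>0$, there is a location $g$ with $d(g,c_1^*)\le r$. (The first cluster is treated separately because $F_1(r)$ may be exponentially small.)

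Define $Y_i$ by \eqref{eq:Y} for this pair and the partition $V_1,\dots,V_{k'}$. For $i\in V_a$, the triangle inequality through $c_a^*$ gives
\begin{equation}\label{eq:YU}
Y_i\le U_i+r\quad\text{if } a\le m,\qquad\qquad Y_i\le U_i+T\quad\text{if } a>m .
\end{equation}

\smallskip\noindent\emph{Case 1: $m=k'$.}
Take $s_0=S_0=T+r$ in Lemma~\ref{lem:fixed}. By \eqref{eq:YU}, $Y_i\le U_i+r$ for every $i$, so $\rho\ge F(T)>0$. By Lemma~\ref{lem:tails}(a),
$$\Phi\le T+r+\sum_i\E(U_i-T)^+\le2T+2\Delta^+-(T-r).$$
Lemma~\ref{lem:tails}(b) gives $T-r\ge2\Delta^-$, and \eqref{eq:goal} follows.

\smallskip\noindent\emph{Case 2: $m<k'$.}
Now $F_1(r)\cdots F_m(r)\le\delta$, so $\prod_{a>m}F_a(r)\ge F(r)/\delta$. Take $s_0=T+r$ and $S_0=2T$. Suppose that $U_i\le T$ throughout the first $m$ clusters and $U_i\le r$ throughout the others. Then \eqref{eq:YU} gives $\max_iY_i\le s_0$. Hence
$$\rho\ge\prod_{a\le m}F_a(T)\prod_{a>m}F_a(r)\ge\frac{F(r)}{4\delta}=8NF(r)>0 .$$
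Since $r\le T$, we also have $Y_i\le U_i+T$ for every $i$. Lemma~\ref{lem:fixed} and both parts of Lemma~\ref{lem:tails} give
$$\Phi\le2T+\sum_i\E(U_i-T)^+-4NF(r)\,(T-r)\le2T+2\Delta^+-2\Delta^- .$$
So \eqref{eq:goal} holds in both cases, and the theorem follows. \qed

\subsection*{Proof of Theorem \ref{thm:euclid}}

If all points are certain and occupy at most $k$ distinct positions, we return a solution of cost zero. Otherwise let $d_{\min}$ be the least positive distance between two locations, and let $opt$ be the optimal expected cost. We claim that $opt\ge p_{\min}d_{\min}/2$. If some $P_i$ has two distinct locations $u$ and $v$, then for every center $c$,
$$\E\,d(\hat P_i,c)\ge p_{\min}\big(d(u,c)+d(v,c)\big)\ge p_{\min}d_{\min}.$$
If all points are certain, then in every solution two points at distinct positions share a center, so the cost is at least $d_{\min}/2$. This proves the claim.

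Let $\gamma$ be an integer power of $2$ with $\epsilon p_{\min}d_{\min}/8\le\gamma\le\epsilon p_{\min}d_{\min}/4$, and define
$$d'(x,y)=\gamma\lceil d(x,y)/\gamma\rceil .$$
The ceiling function is monotone and subadditive, so $d'$ is a metric on the whole space, and $d\le d'\le d+\gamma$. Between two locations, $d'$ is rational and can be computed exactly by comparing squares, in time polynomial in the input size and $\log(1/\epsilon)$. Apply Theorem~\ref{thm:main} to $d'$. The cost of its output under $d$ is at most its cost under $d'$, which is at most $2(opt+\gamma)\le(2+\epsilon)\,opt$. \qed

\subsection*{Proof of Theorem \ref{thm:ed}}

We compare two assignments as in \cite{AJ,Al}. Let $\mu=\Ecost_{A^*}(c_1^*,\dots,c_k^*)$, and let $A$ be the assignment returned in Theorem~\ref{thm:main}. The expected distance of a single point is at most the expected maximum distance. So for every $i$,
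$$\E\,d(\hat P_i,A^*(P_i))\le\mu\qquad\text{and}\qquad\E\,d(\hat P_i,\ED(P_i))\le\E\,d(\hat P_i,A(P_i))\le2\mu .$$
Averaging the triangle inequality over $\hat P_i$ gives $d(A^*(P_i),\ED(P_i))\le3\mu$. Therefore
$$\Ecost_{\ED}(c_1,\dots,c_k)\le\E\max_id(\hat P_i,A^*(P_i))+3\mu=4\mu .$$
For the last assertion, take $A^*$ to be the expected distance assignment to $c_1^*,\dots,c_k^*$. \qed

\section{Conclusion}

Unless $\mathrm{P}=\mathrm{NP}$, the best polynomial-time approximation factor for the unrestricted assigned $k$-center problem in a general metric space is exactly $2$, the same as for certain points. The same algorithm gives the factor $2+\epsilon$ in a Euclidean space, and the factor $4$ for the expected distance rule in every metric space. We do not claim that these last two factors are optimal.

Our algorithm uses the ellipsoid method and is much slower than those of \cite{AJ,Al}. It remains open whether the factor $2$ can be reached in comparable time. The proof also relies on every point being present in every realization, so it does not cover the model in which points may be absent.

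\end{document}
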